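# Minimum Distance Estimation by Additive Minimization, and the Complexity of $L_1$ Bandwidth Selection for Variable Kernel Estimates

Claude

*Autonomous unpublished manuscript*

**Abstract**

The minimum distance method selects a density estimate whose $L_1$ error is within a constant factor of the best in a class, plus a sampling term. It is defined by a min–max problem over pairs of candidates. Berlinet, Biau and Rouvière (2005) applied it to very large classes of variable kernel estimates and left its computation open. We show that the min–max problem can be replaced by a sequence of ordinary minimizations of additive criteria. For any class of densities taking at most $W$ known values at each point, $O(\varepsilon^{-2}\log^2W)$ minimizations give a randomized choice that meets the classical bound, with factor 3, to within $\varepsilon$ on average.

We apply this to variable kernel estimates with the naive kernel, bandwidths in $[2^{-n},2^n]$, a fixed dimension, a fixed polynomial bandwidth model and a bounded number of cells for the sample points. Polynomially many operations on real numbers then suffice to select among tree partitions of the locations with up to $n$ cells. Arbitrary partitions into rectangles or simplices cost a logarithmic factor in the number of cells. When the number of cells for the sample points is unbounded, no polynomial-time selector has such a guarantee unless NP = RP, even for piecewise constant bandwidths on the line.

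*Index Terms* — Variable kernel estimate, minimum distance estimate, partition, computational complexity.

*AMS Classification*: 62G07, 68Q17, 68Q32.

## 1 Introduction

Let $X_1,\dots,X_n$ be independent observations with an unknown density $f$ on $\mathbb R^d$. Given a kernel $K$, put $K_h(z)=h^{-d}K(z/h)$. A *variable kernel estimate* of $f$ is a function
$$f_n(x)=\frac1n\sum_{i=1}^nK_{h(x,X_i)}(x-X_i).\tag{1.1}$$
One speaks of a *balloon estimate* when $h$ depends only on the location $x$, and of a *sample point estimate* when it depends only on $X_i$. Jones (1990) discusses both types and their combination.

Devroye and Lugosi (2000) proved that no data-based rule can compete with all balloon bandwidths. Extending work of Devroye, Lugosi and Udina (2000), Berlinet, Biau and Rouvière (2005) therefore considered a restricted class. They divide the locations into $r_1$ cells and the sample points into $r_2$ cells, and use a parametric bandwidth on each product of cells. Partitions and parameters are selected by the minimum distance method of Yatracos (1985) and Devroye and Lugosi (2001). For every $f$, the expected $L_1$ error is at most about five times the best one, plus a term of order $\sqrt{r_1r_2/n}$ up to logarithms. They left open how such a selection could be computed.

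The difficulty is that the number of candidates is exponential in the number of cells. General algorithms for the method examine every candidate (Mahalanabis and Štefankovič, 2008; Aliakbarpour, Bun and Smith, 2024; Aamand, Aliakbarpour, Chen and Silwal, 2025). Polynomial-time algorithms are known for some special large classes, notably univariate piecewise polynomials (Chan, Diakonikolas, Servedio and Sun, 2014; Acharya, Diakonikolas, Li and Schmidt, 2017) and multivariate histograms (Diakonikolas, Li and Schmidt, 2018). They depend on the particular form of the candidates.

The likelihood and the least squares criterion are much easier to handle. They are *additive*: each point contributes a term that depends only on the value of the candidate at that point. Such criteria can be minimized over many large classes by dynamic programming, greedy steps or minimum cuts. However, neither maximum likelihood nor least squares has the $L_1$ guarantee (Devroye and Lugosi, 2001, Chapter 6).

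Our main result, Theorem 2.1, shows that the ability to minimize additive criteria is nevertheless sufficient. It applies to any class of nonnegative functions with bounded integrals, once their values are rounded to finitely many levels. The number of minimizations involves the number of levels only through its logarithm, and does not otherwise depend on the size of the class. We know of no earlier reduction of this kind for the minimum distance method.

For the estimates of Berlinet, Biau and Rouvière, the two partitions turn out to play opposite roles. With $r_2$, the dimension and the bandwidth model fixed, and with bandwidths in $[2^{-n},2^n]$, selection among tree partitions takes polynomial time for all $r_1\le n$ (Theorem 3.1). With $r_1=2$ and $r_2$ unbounded, selection is NP-hard under randomized reductions, even if a factor $n^{1/20}$ is allowed (Theorem 3.2).

Section 2 describes the general procedure, and Section 3 turns to variable kernel estimates. Section 4 gives examples. The proofs are collected in Section 5.

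## 2 Automatic parameter selection by additive minimization

Let $Y_1,\dots,Y_m$ be a validation sample from $f$, with empirical measure $\mu_m$. Let $\mathcal Q$ be a class of nonnegative integrable functions, which need not integrate to one. Its *Yatracos class* is $\mathcal A=\{\{g>q\}:g,q\in\mathcal Q\}$, and we set
$$\Delta=\sup_{A\in\mathcal A}\Big|\mu_m(A)-\int_Af\Big|.$$
As usual, suprema of this kind are assumed measurable. For a class of densities, the minimum distance estimate has error at most $3\inf_{g\in\mathcal Q}\int|g-f|+4\Delta$, up to the tolerance allowed in its definition (Devroye and Lugosi, 2001, Chapter 6). This is the bound we wish to reach.

The procedure computes integrals with respect to a measure $\nu$, which may be Lebesgue measure or a quadrature rule. The quadrature error is
$$\Delta_\nu=\sup_{g,q\in\mathcal Q}\Big|\int\operatorname{sgn}(g-q)\,(g+q)\,(d\nu-dx)\Big|,$$
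where $\operatorname{sgn}$ takes the values $-1,0,1$. We make two assumptions.

- There is a number $M\ge1$ such that $\nu(q):=\int q\,d\nu\le M$ for all $q\in\mathcal Q$.
- For each $x$, the values $q(x)$, $q\in\mathcal Q$, lie in a known set of at most $W$ numbers, where $W\ge2$. The rank $\rho_q(x)$ of $q(x)$ in this set, in increasing order, is measurable in $x$.

An *additive criterion* is a function on $\mathcal Q$ of the form
$$J(q)=\sum_{j=1}^mu_j\big(q(Y_j)\big)+\int v\big(x,q(x)\big)\,\nu(dx).$$

Two candidates are compared through the antisymmetric statistic
$$S(g,q)=\int\operatorname{sgn}(g-q)\,d\mu_m-\frac12\int\operatorname{sgn}(g-q)\,(g+q)\,d\nu,$$
which is positive when the data favor $g$. This is a form of the Scheffé test; see Mahalanabis and Štefankovič (2008) and Baraud (2021). Our starting point is that $S$ is the imaginary part of an inner product of short vectors. For an integer $t$, let
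$$\chi(t)=\frac2W\sum_{0<j<W,\ j\text{ odd}}\cot\Big(\frac{\pi j}{2W}\Big)e^{\mathrm i\pi jt/W},$$
and define
$$\Gamma(g,q)=\int\chi(\rho_g-\rho_q)\,d\mu_m+\int\chi(\rho_q-\rho_g)\min(g,q)\,d\nu+\frac{\big(M-\mathrm i\nu(g)\big)\big(M+\mathrm i\nu(q)\big)}{2M}.$$

**Proposition 2.1** *Let $\kappa=M(5+2\log W)$. There are vectors $w_q$, $q\in\mathcal Q$, in a complex Hilbert space such that*
$$\Gamma(g,q)=\langle w_g,w_q\rangle,\qquad\|w_q\|^2\le\kappa,\qquad\operatorname{Im}\Gamma(g,q)=S(g,q).$$

The procedure is as follows. Fix a number of steps $T$, and let $\omega=(4\sqrt T+\mathrm i)/(4\sqrt T-\mathrm i)$, a complex number of modulus one. Once $q_1,\dots,q_{t-1}$ have been found, take for $q_t$ an approximate minimizer of
$$J_t(q)=\operatorname{Re}\sum_{s<t}\omega^{t-s}\,\Gamma(q,q_s).\tag{2.1}$$
Finally, return one of $q_1,\dots,q_T$ uniformly at random. Each $J_t$ is an additive criterion, since the last term of $\Gamma(q,q_s)$ is affine in $\nu(q)$.

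**Theorem 2.1** *Under the two assumptions above, let $\mathcal Q_0$ be a nonempty subset of $\mathcal Q$, and let $q_1,\dots,q_T\in\mathcal Q$ satisfy*
$$J_t(q_t)\le\inf_{g\in\mathcal Q_0}J_t(g)+\kappa,\qquad t=1,\dots,T.\tag{2.2}$$
*Then, for every density $f$ and every value of the sample,*
$$\frac1T\sum_{t=1}^T\int|q_t-f|\le3\inf_{g\in\mathcal Q_0}\int|g-f|+4\Delta+\Delta_\nu+\frac{6\kappa}{\sqrt T}.$$

With $\mathcal Q_0=\mathcal Q$ and Lebesgue measure, this is the classical bound plus $6\kappa/\sqrt T$. By convexity, it also holds for the nonrandomized estimate $T^{-1}\sum_tq_t$. The factor 3 cannot be lowered for selection from general classes (Bousquet, Kane and Moran, 2019; see Aamand et al., 2025, for randomized rules).

The second assumption costs little. Suppose that $\mathcal Q$ consists of $N$ arbitrary densities, and let $G$ be their maximum, so that $\int G\le N$. Round $q/G$ down to a power of $1-\varepsilon$, or to zero if it is below $\varepsilon/N$. This moves each $q$ by at most $2\varepsilon$ in $L_1$, and gives $W=O(\varepsilon^{-1}\log(N/\varepsilon))$. Take $\varepsilon=m^{-1/2}$. Then $O(m\log^2(m\log N))$ minimizations yield the factor 3 with the usual remainder $O(\sqrt{\log N/m})$.

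The proof shows that no member of $\mathcal Q_0$ beats the list $q_1,\dots,q_T$ by much on average. The list is thus an approximate optimal mixed strategy in the game with payoff $S$. In voting theory such strategies are called maximal lotteries (Fishburn, 1984), and they are known to have short approximations (Charikar, Ramakrishnan and Wang, 2025). Lotteries are also used for density selection by Aamand et al. (2025).

For a general game with $N$ strategies, access to best responses still leaves a cost of about $\sqrt N$ (Hazan and Koren, 2016). Bilinear games on Euclidean domains can be solved by linear minimization at rate $T^{-1/2}$ (Cox, Juditsky and Nemirovski, 2017), and Proposition 2.1 places our game in that setting. Its logarithm is the one familiar from triangular truncation (Kwapień and Pełczyński, 1970). The recursion (2.1) is a variant of kernel herding (Chen, Welling and Smola, 2010), with a rotation at each step.

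## 3 Selecting a variable kernel estimate

We use the model of Berlinet, Biau and Rouvière (2005). The kernel $K$ is the uniform density on the closed unit ball. The bandwidth model is a measurable function $\phi(x,y,\lambda)$ which, for fixed $x$ and $y$, is a polynomial of degree at most $\ell$ in $\lambda\in\mathbb R^p$. For $k=1,2$, let $\mathcal P_k$ be a class of partitions $P_k=\{B^k_1,\dots,B^k_{r_k}\}$ of $\mathbb R^d$, with empty cells allowed. The parameter set $\Theta$ consists of all $\theta=(P_1,P_2,(\lambda_{j_1j_2}))$, and
$$f_{n,\theta}(x)=\frac1n\sum_{i=1}^nK_{h_\theta(x,X_i)}(x-X_i),\qquad h_\theta(x,y)=\phi(x,y,\lambda_{j_1j_2})\ \text{ on }B^1_{j_1}\times B^2_{j_2}.\tag{3.1}$$

Those authors set $K_h=0$ for $h\le0$. For computation we fix an integer $L$ and set $K_h=0$ whenever $h\notin[2^{-L},2^L]$. Their convention corresponds to $L=\infty$. The estimates are built from $X_1,\dots,X_{n-m}$, and the last $m$ observations form the validation sample.

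In Theorem 3.1, time is counted in operations on real numbers. These are arithmetic operations, comparisons, elementary functions, uniform random draws, and evaluations of the coefficients of $\phi(x,y,\cdot)$.

We call a class of sets or of partitions *listable* if its distinct traces on any $k$ points can be listed, each with a representative, in time polynomial in $k$. In fixed dimension this holds for rectangles and for intersections of a fixed number of halfspaces. It also holds for rectangular and Voronoi partitions with a fixed number of cells. A *tree partition* is obtained by repeatedly cutting a cell in two, perpendicularly to a coordinate axis. On the line, every partition into intervals is of this type.

**Theorem 3.1** *Fix $d,p,\ell,r_2$ and a listable class $\mathcal P_2$. Let $1\le m\le n/2$, $1\le r_1\le n$ and $1\le L\le n$.*

*(i) Let $\mathcal P_1$ consist of all tree partitions with at most $r_1$ cells. A randomized algorithm, running in time polynomial in $n$, returns $\hat\theta\in\Theta$ such that, for every density $f$,*
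$$\mathbf E\Big\{\int|f_{n-m,\hat\theta}-f|\Big\}\le3\,\frac{n+m}{n-m}\inf_{\theta\in\Theta}\mathbf E\Big\{\int|f_{n,\theta}-f|\Big\}+C\sqrt{\frac{r_1\log n}{m}}.\tag{3.2}$$

*(ii) Let $\mathcal P_1$ consist of all partitions into at most $r_1$ members of a fixed listable class $\mathcal B$ of Borel sets. A randomized algorithm, running in time polynomial in $n$, returns an estimate of the form (3.1) whose first partition has $O(r_1\log n)$ cells, which need not belong to $\mathcal B$. It satisfies (3.2) with $\log^2n$ in place of $\log n$.*

*The constants and the polynomial depend only on $d,p,\ell,r_2,\mathcal P_2$ and $\mathcal B$.*

For $m=\lfloor n/\log n\rfloor$, the factor in (3.2) tends to 3 and the remainder is $O(\log n\sqrt{r_1/n})$. This is the order obtained by Berlinet, Biau and Rouvière without any limit on computation. The degree of our polynomial is large, and we make no claim about practical running times.

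That degree grows with $r_2$, and the next result shows that this cannot be avoided. Take $d=1$ and $\phi(x,y,\lambda)=\lambda$, so that the bandwidth is piecewise constant. Write $\Theta(r_1,r_2)$ for the parameter set when both partitions consist of intervals. An algorithm is now a randomized Turing machine with access to the binary digits of the data.

**Theorem 3.2** *Let $2\log_2n\le L\le\infty$, and let $c\ge2$ be a fixed integer. Suppose that an algorithm, given $r\le n$ and $X_1,\dots,X_n$, runs in time polynomial in $n$ and returns $\hat\theta\in\Theta(c,cr)$. Suppose also that, for some nonrandom $m=m(n,r)\in[0,n/2]$ and every density $f$,*
$$\mathbf E\Big\{\int|f_{n-m,\hat\theta}-f|\Big\}\le c\,r^c\,n^{1/20}\Big(\inf_{\theta\in\Theta(2,r)}\mathbf E\Big\{\int|f_{n,\theta}-f|\Big\}+n^{-2/5}\Big).\tag{3.3}$$
*Then* NP = RP.

For $L=\infty$, Theorem 3.1 of Berlinet, Biau and Rouvière (2005) provides a selector with a much stronger guarantee than (3.3). The obstruction is therefore purely computational. Our reduction also applies to algorithms on real numbers, in which case it solves every problem of NP in randomized polynomial time in that model.

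Theorem 3.2 concerns bandwidth selectors, and says nothing about estimates of another form. We also leave open the case of piecewise constant bandwidths with $r_1=1$ and $r_2$ unbounded.

## 4 Examples

**Example 1** Biau and Devroye (2003) use bandwidths that are polynomials in $x$. For a fixed degree, this is the model (3.1) with $\ell=r_2=1$, where $\lambda$ is the vector of coefficients. Part (i) of Theorem 3.1 selects, in polynomial time, a tree partition together with a separate polynomial on each cell.

**Example 2** Let $\hat f>0$ be a pilot estimate computed from independent data. The choice $\phi(x,y,\lambda)=\lambda\hat f(y)^{-1/2}$ gives the square root law of Abramson (1982), with a multiplier that varies with the location as in Jones (1990). The bandwidth depends on both $x$ and $X_i$, but $r_2=1$. Theorem 3.1 therefore applies conditionally on the pilot.

**Example 3** Part (ii) covers all partitions into $r_1$ rectangles, in any fixed dimension, including those that cannot be produced by successive cuts. It likewise covers partitions into simplices or other polyhedra with a bounded number of facets. In the plane, vertical decomposition refines a Voronoi partition with $r_1$ centers into $O(r_1)$ sets, each an intersection of at most four open or closed halfplanes. We can thus compete with all planar Voronoi partitions, with remainder $O(\log n\sqrt{r_1/m})$.

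**Example 4** Fix a grid of $r\le n$ cells and bandwidths $h_1<\dots<h_N$ in $[2^{-L},2^L]$, where $N,L\le n$. Use the balloon bandwidth $h_{a(j)}$ on cell $j$. Let $\Theta$ be the set of maps $a$ that satisfy a given feasible system of inequalities $a(j)-a(j')\le b_{jj'}$, with integers $b_{jj'}$. Such systems express monotonicity in each coordinate or, for geometric $h_1,\dots,h_N$, a discrete Lipschitz condition on $\log h$.

In the binary variables $\mathbf 1_{[a(j)\ge t]}$, an additive criterion is affine and the constraints are implications. It is therefore minimized by one minimum cut (Picard, 1976). The proof of Theorem 3.1, with the number of traces bounded by $|\Theta|$, gives a polynomial-time selector in $\Theta$ that satisfies (3.2) with remainder $C\sqrt{\log(n|\Theta|)/m}$.

## 5 Proofs

Inner products are linear in their first argument.

**Proof of Proposition 2.1** The vectors $(\sin(\pi jt/W))_{0<t<W}$, for $0<j<W$, form an orthogonal basis of $\mathbb R^{W-1}$, and each has squared norm $W/2$. The sum of the entries of the $j$th vector is $\cot(\pi j/(2W))$ for odd $j$, and zero for even $j$. Expanding the constant vector in this basis gives $\operatorname{Im}\chi(t)=1$ for $0<t<W$. Since $\operatorname{Im}\chi$ is odd,
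$$\operatorname{Im}\chi(\rho_g-\rho_q)=\operatorname{sgn}(g-q).$$
The last term of $\Gamma$ has imaginary part $-\nu(g-q)/2$. Moreover,
$$\operatorname{sgn}(g-q)\min(g,q)+\tfrac12(g-q)=\tfrac12\operatorname{sgn}(g-q)\,(g+q).$$
Hence $\operatorname{Im}\Gamma=S$.

The coefficients $c_j=(2/W)\cot(\pi j/(2W))$ of $\chi$ are positive. Let $w_q$ have the following components, where $j$ runs through the odd integers in $(0,W)$:

- the functions $\sqrt{c_j}\,e^{\mathrm i\pi j\rho_q(x)/W}$ in $L_2(\mu_m)$;
- the functions $\sqrt{c_j}\,e^{-\mathrm i\pi j\rho_q(x)/W}\mathbf 1_{[0<y<q(x)]}$ in $L_2(\nu(dx)\,dy)$;
- the number $(M-\mathrm i\nu(q))/\sqrt{2M}$.

Then $\langle w_g,w_q\rangle=\Gamma(g,q)$. As $c_j\le4/(\pi j)$, we have $\chi(0)\le2+\log W$. Therefore $\|w_q\|^2\le(1+M)\chi(0)+M\le\kappa$. ∎

The main step towards Theorem 2.1 is the following lemma.

**Lemma 5.1** *If (2.2) holds, then for every $g\in\mathcal Q_0$,*
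$$\frac1T\sum_{t=1}^TS(g,q_t)\le\frac{3\kappa}{\sqrt T}.$$

**Proof** Put $\xi_1=0$ and $\xi_{t+1}=\bar\omega(\xi_t+w_{q_t})$, so that $J_t(q)=\operatorname{Re}\langle w_q,\xi_t\rangle$. Let $z_t=\langle w_g,\xi_t\rangle$. Since $|\omega|=1$, condition (2.2) gives
$$\|\xi_{t+1}\|^2=\|\xi_t\|^2+2J_t(q_t)+\|w_{q_t}\|^2\le\|\xi_t\|^2+2\operatorname{Re}z_t+3\kappa.$$
With $Z=z_1+\dots+z_T$, it follows that
$$\|\xi_{T+1}\|^2\le2\operatorname{Re}Z+3\kappa T.\tag{5.1}$$

Next, $z_1=0$ and $z_{t+1}=\omega(z_t+\Gamma(g,q_t))$. Summing over $t$, and writing $\Sigma=\sum_{t\le T}\Gamma(g,q_t)$, we get $Z+z_{T+1}=\omega(Z+\Sigma)$. Let $b=4\sqrt T$. Then $1/(1-\omega)=(1+\mathrm ib)/2$, and so
$$2Z=(\mathrm ib-1)\Sigma-(\mathrm ib+1)z_{T+1}.$$
By the Cauchy–Schwarz inequality, $|\Sigma|\le\kappa T$ and $|z_{T+1}|\le\sqrt\kappa\,\|\xi_{T+1}\|$. Taking real parts and using (5.1), we obtain
$$b\operatorname{Im}\Sigma\le4\kappa T+\sqrt{(1+b^2)\kappa}\,\|\xi_{T+1}\|-\|\xi_{T+1}\|^2\le4\kappa T+\frac{(1+b^2)\kappa}4\le9\kappa T.$$
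Since $\operatorname{Im}\Sigma=\sum_tS(g,q_t)$, division by $bT$ completes the proof. ∎

**Proof of Theorem 2.1** For $g,q\in\mathcal Q$ and $\sigma=\operatorname{sgn}(g-q)$,
$$S(g,q)=\frac12\int|g-q|+\int\sigma(f-g)+\Big(\int\sigma\,d\mu_m-\int\sigma f\Big)-\frac12\int\sigma(g+q)(d\nu-dx).$$
The function $\sigma$ is a difference of two indicators of sets in $\mathcal A$. Hence
$$\int|g-q|\le2S(g,q)+2\int|g-f|+4\Delta+\Delta_\nu.$$
Take $g\in\mathcal Q_0$ and $q=q_t$, average over $t$, and apply Lemma 5.1. The triangle inequality $\int|q_t-f|\le\int|q_t-g|+\int|g-f|$ gives the result. ∎

For Theorem 3.1 we need a standard fact from real algebraic geometry.

**Lemma 5.2 (Basu, Pollack and Roy, 2006, Chapters 7 and 13)** *Fix $p$ and $\ell$. A family of $s$ real polynomials of degree at most $\ell$ on $\mathbb R^p$ realizes $O(s^p)$ sign vectors in $\{-1,0,1\}^s$. These vectors can be listed, each with a point realizing it in algebraic form, using a number of arithmetic operations and comparisons polynomial in $s$.*

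**Proof of Theorem 3.1** In the first three steps we condition on $X_1,\dots,X_{n-m}$. Constants depend only on the fixed objects in the statement.

*Step 1: rounding and quadrature.* If $2^{j-1}<h\le2^j$ and $|j|\le L$, then $K_h\le2^dK_{2^j}$. Every estimate $f_{n-m,\theta}$, whatever its partitions, is therefore bounded by
$$G(x)=\frac{2^d}{n-m}\sum_{|j|\le L}\ \sum_{i\le n-m}K_{2^j}(x-X_i).$$
The integral of $G$ is $M=2^d(2L+1)=O(n)$.

For $y>0$, let $[y]$ be the largest integer power of $2^{1/n^2}$ not exceeding $y$, and let $[0]=0$. Define
$$q_\theta(x)=\Big[\frac1{n-m}\sum_{i\le n-m}\big[K_{h_\theta(x,X_i)}(x-X_i)\big]\Big].$$
Then $2^{-2/n^2}f_{n-m,\theta}\le q_\theta\le f_{n-m,\theta}\le G$, so that
$$\int|q_\theta-f_{n-m,\theta}|=O(1/n).\tag{5.2}$$
All the $q_\theta$ take their values in one known set of $W=O(n^3)$ numbers. In particular, rounding and evaluating $\chi$ take polynomial time.

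Draw $m'=M^2m$ independent points $Z_1,\dots,Z_{m'}$ from the density $G/M$, which is a mixture of uniform densities on balls. Put
$$\nu=\frac M{m'}\sum_{j=1}^{m'}\frac{\delta_{Z_j}}{G(Z_j)}.$$
Then $\nu(q_\theta)\le M$ for all $\theta$. We take $T=\lceil\kappa^2m\rceil$, which is polynomial in $n$.

Let $\mathcal Q_0=\{q_\theta:\theta\in\Theta\}$. In case (i), set $\mathcal Q=\mathcal Q_0$ and $r'=r_1$. In case (ii), set $r'=1+r_1\lceil\log(2T)\rceil=O(r_1\log n)$. A sequence consisting of $\mathbb R^d$ followed by at most $r'-1$ members of $\mathcal B$ defines a partition, in which each point is assigned to the last set that contains it. We let $\mathcal Q$ consist of the $q_\theta$ whose first partition has this form. It contains $\mathcal Q_0$.

*Step 2: counting traces.* Let $F$ be a set of $k$ points. The number $[K_h(z-X_i)]$ is determined by the position of $h$ relative to $\|z-X_i\|$ and to $O(n^3)$ fixed thresholds. These thresholds are $2^{\pm L}$ and the values of $h$ between them at which $K_h(0)$ is a power of $2^{1/n^2}$. Thus the array
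$$\Big(\big[K_{\phi(z,X_i,\lambda)}(z-X_i)\big]:z\in F,\ i\le n-m\Big)$$
is determined by the signs of $O(kn^4)$ polynomials in $\lambda$. By Lemma 5.2, we can compute in time polynomial in $k$ and $n$ a set $\Lambda_F$ of $O((kn^4)^p)$ parameters that produces all these arrays.

The first partition has at most $(k+1)^{Cr'}$ traces on $F$. The second has at most $n^C$ traces on $X_1,\dots,X_{n-m}$. If $\Pi(k)$ denotes the largest number of restrictions of $\mathcal Q$ to $k$ points, we conclude that
$$\log\Pi(k)\le Cr'\log(kn).$$

We now use the standard symmetrization bound. If a class of $[-1,1]$-valued functions has at most $N$ restrictions to any $k$ points, then its expected uniform deviation on an i.i.d. sample of size $k$ is at most $2\sqrt{2\log(2N)/k}$. Apply this to the indicators of sets in $\mathcal A$ on the validation sample. Apply it also to the functions $\operatorname{sgn}(g-q)(g+q)/(2G)$ on $Z_1,\dots,Z_{m'}$. In both cases $N\le\Pi(k)^2$, and we obtain
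$$\mathbf E\{4\Delta+\Delta_\nu\}\le C\sqrt{\frac{r'\log n}m}+CM\sqrt{\frac{r'\log n}{m'}}=2C\sqrt{\frac{r'\log n}m}.\tag{5.3}$$

*Step 3: the minimizations.* Let $F$ now consist of the validation points and the $Z_j$. Up to a constant,
$$J_t(q)=\sum_{z\in F}u_z\big(q(z)\big),$$
where each $u_z$ can be evaluated in polynomial time. We run through a list of representatives of the traces of $\mathcal P_2$ on $X_1,\dots,X_{n-m}$, treat each as follows, and keep the best result.

With $P_2$ fixed, a cell of the first partition carries a *label* $a\in\Lambda_F^{r_2}$, namely its row of parameters. There are polynomially many labels. The contribution of $z\in F$ to $J_t$ is a number $u(z,a)$ that depends only on $z$ and the label of its cell.

In case (i) we use dynamic programming. Let $E$ be the trace of a rectangle on $F$, and let $V(E,j)$ be the least cost of a labeled tree partition of $E$ with at most $j$ cells. Then
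$$V(E,1)=\min_a\sum_{z\in E}u(z,a).$$
For $j>1$, $V(E,j)$ is the minimum of $V(E,1)$ and of the numbers $V(E',j')+V(E'',j-j')$, where $1\le j'<j$ and $(E',E'')$ is a cut of $E$ perpendicular to an axis. There are $O(|F|^{2d})$ sets $E$. Hence $J_t$ is minimized exactly over $\mathcal Q_0$ in polynomial time.

In case (ii) we argue as for greedy covering. Start with one arbitrary label on $\mathbb R^d$. At each step, find the set $B\in\mathcal B$ and the label $a$ for which relabeling $B$ with $a$ decreases $J_t$ the most, and make that change. Stop after $r'-1$ steps, or earlier if no decrease is possible. Each step takes polynomial time because $\mathcal B$ is listable.

To analyze this, let $g\in\mathcal Q_0$ have a second partition with the given trace. We may assume that its parameters lie in $\Lambda_F$. Let $q$ be the current function. Each cell of $g$, together with its label, is a possible move. These cells form a partition, so the decreases produced by the individual moves add up to $J_t(q)-J_t(g)$. While this gap is positive, each step therefore multiplies it by at most $1-1/r_1$. Initially it is at most $2\kappa T$, by Proposition 2.1. At the end it is thus at most $\kappa$, which proves (2.2).

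*Step 4: conclusion.* Let $\hat\theta$ be the parameter of a uniformly chosen $q_t$. Theorem 2.1, (5.2) and (5.3) give
$$\mathbf E\Big\{\int|f_{n-m,\hat\theta}-f|\Big\}\le3\inf_{\theta\in\Theta}\mathbf E\Big\{\int|f_{n-m,\theta}-f|\Big\}+C\sqrt{\frac{r'\log n}m}.$$

It remains to pass from $n-m$ to $n$. Fix $\theta$ and $x$, and write $f_{k,\theta}(x)-f(x)=b+k^{-1}\sum_{i\le k}\eta_i$, where the $\eta_i$ are i.i.d. and centered. Let $e_k$ be the expected absolute value of this quantity. By Jensen's inequality, both $|b|$ and $\mathbf E|b+n^{-1}\sum_{i\le n-m}\eta_i|$ are at most $e_n$. Hence
$$\frac{n-m}n\,e_{n-m}\le e_n+\frac mn|b|\le\frac{n+m}n\,e_n.$$
Integration in $x$ completes the proof. ∎

The proof of Theorem 3.2 starts from the following result.

**Lemma 5.3 (Bellare, Goldwasser, Lund and Russell, 1993; see Arora, Babai, Stern and Sweedyk, 1997)** *Fix $C_0>1$. Given subsets $U_1,\dots,U_v$ of a finite set and an integer $k$, it is NP-hard to distinguish the case where at most $k$ of the subsets partition the set from the case where every cover uses more than $C_0k$ of them.*

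**Proof of Theorem 3.2** We build a density consisting of a staircase, with one step for each element, and of narrow bumps that encode the sets $U_a$. A large bandwidth applied to the bumps of $U_a$ reproduces the steps indexed by $U_a$. We show that a selector satisfying (3.3) must reproduce almost all steps in this way, and so reveals a cover.

*Step 1: the reduction.* Take an instance of Lemma 5.3 with $C_0=3c^2$. We may assume that $1\le k\le v$ and that every element belongs to some $U_a$. Put $r=2k+1$ and $R=c^2r\le C_0k$. Replace each element by $3R+1$ copies, and call the new ground set $\{1,\dots,u\}$. A family that is not a cover now misses more than $3R$ elements.

Let $N=4u^3$, $\delta=1/(20N)$ and
$$x_e=\frac{2ue^2+e}N\in(0,3/4],\qquad e=1,\dots,u.$$
A nonzero difference $x_{e'}-x_e$ determines the pair $(e,e')$. Indeed, $N(x_{e'}-x_e)=(e'-e)(2u(e+e')+1)$. Reduction modulo $2u$ gives $e'-e$, and then $e+e'$ follows.

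On $[0,1]$, let
$$f(x)=\frac\gamma2\operatorname{Card}\{e:x_e\le x\}.$$
For each $a\le v$ and each $e\in U_a$, add a symmetric triangular bump with center $3a+x_e$, half-width $1/n$ and mass $3a\gamma$. Elsewhere let $f=0$. The constant $\gamma$ makes $f$ a density. It does not depend on $n$, and $3u\le1/\gamma\le4uv^2$. In particular, $f\le1$ outside the bumps.

Choose
$$n=\big\lceil\max(u,v,R,cr^c,1/\gamma,1/\delta)\big\rceil^{1000}.$$
This is polynomial in the size of the instance, and each of the six quantities is at most $n^{0.001}$. It is enough to treat large instances, so we assume throughout that $n$ is large.

Run the selector on a sample of size $n$ from $f$. The polynomially many digits that it reads can be simulated in polynomial time, with negligible error in total variation. The output $\hat\theta$ contains at most $R$ bandwidths. For each of them, say $h$, take the set $U_a$ whose index is an integer nearest to $h/3$, if there is such a set. Call the resulting family $\mathcal C$, and accept if it is a cover.

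If every cover uses more than $C_0k$ sets, we never accept. Assume from now on that at most $k$ of the sets form a partition. We prove that we then accept with probability $1-o(1)$, which gives NP = RP.

*Step 2: the best error is small.* Define $\theta\in\Theta(2,r)$ as follows. The location cells are $(-\infty,1]$ and $(1,\infty)$. The sample point cells are the intervals $[3a,3a+1]$, for $U_a$ in the partition, together with the complementary intervals.

For $x\le1$, use the bandwidth $3a$ on each of the cells $[3a,3a+1]$, and the value 0 on the other cells. The estimate vanishes for $x<0$. For $x\in[0,1]$ at distance more than $1/n$ from every $x_e$, its mean is
$$\sum_a\frac1{6a}\sum_{e\in U_a}3a\gamma\,\mathbf 1_{[x_e\le x]}=f(x),$$
where the sum is over the sets of the partition. Its standard deviation is at most $n^{-1/2}$. The expected error on $(-\infty,1]$ is thus $O(n^{-1/2})$.

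For $x>1$, use the bandwidth $h=n^{-6/5}$ on all cells. The observations in $[0,1]$ contribute at most $h$ to the expected error. The second derivative of a bump of unit mass is a measure of total variation $4n^2$, so the integrated bias of the bumps is $O(n^2h^2)$. The smoothed bumps occupy a set of length at most $4uv/n$. By the Cauchy–Schwarz inequality, their integrated standard deviation is at most $\sqrt{(4uv/n)/(2nh)}$.

Altogether, $\mathbf E\int|f_{n,\theta}-f|=O(\sqrt{uv}\,n^{-2/5})$. Writing $\hat f=f_{n-m,\hat\theta}$, we deduce from (3.3) that
$$\mathbf E\Big\{\int|\hat f-f|\Big\}=O(n^{-0.348}).\tag{5.4}$$

*Step 3: two properties of the sample.* Put $n'=n-m$, $\tau=n^{-0.34}$ and $\beta=n^{-0.4}$. Let $\mu'$ be the empirical measure of $X_1,\dots,X_{n'}$, and let $g_h$ be the ordinary kernel estimate with bandwidth $h$ based on these points. Define
$$D_e(h)=\int_{x_e+\delta}^{x_e+2\delta}|g_h(x+4\tau)-g_h(x)|\,dx.$$
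We claim that, with probability $1-o(1)$,
$$\Big|\mu'(I)-\int_If\Big|\le\beta\quad\text{for all intervals }I,\tag{5.5}$$
$$D_e(h)\ge\frac\delta8\sqrt{\frac\gamma{n\tau}}\quad\text{for all }e\text{ and all }h\in[\tau,2\tau].\tag{5.6}$$

The first statement follows from the Dvoretzky–Kiefer–Wolfowitz inequality. For the second, note that $f$ equals a constant, at least $\gamma/2$, on $(x_e,x_e+4\delta)$. For $x$ in the range of integration, $2n'h(g_h(x+4\tau)-g_h(x))$ is therefore a sum of independent symmetric variables with values in $\{-1,0,1\}$. Its variance $\sigma^2$ is at least $2\gamma n'h\ge1$, and its fourth moment is at most $\sigma^2+3\sigma^4\le4\sigma^4$. By Hölder's inequality, its first absolute moment is at least $\sigma/2$. Hence
$$\mathbf ED_e(h)\ge\frac\delta4\sqrt{\frac\gamma{n\tau}}\ge\frac14n^{-0.3315}.$$

Changing one observation changes $D_e(h)$ by at most $4/n'$. By the bounded difference inequality, $D_e(h)<\mathbf ED_e(h)-\beta$ has probability at most $\exp(-n'\beta^2/8)$. Moreover, $|D_e(h)-D_e(h')|\le4|h-h'|/\tau$ on $[\tau,2\tau]$. A union bound over $e$ and over $n$ equally spaced values of $h$ proves (5.6).

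*Step 4: without a cover, the error is large.* Suppose that (5.5) and (5.6) hold and that $\mathcal C$ is not a cover. The intervals $E_e=[x_e-4\delta,x_e+4\delta]$ are disjoint and lie in $(0,1)$.

Let $h$ be a bandwidth of $\hat\theta$, and suppose that $E_e+h$ meets the bump centered at $3a+x_{e'}$. Then
$$|h-(3a+x_{e'}-x_e)|\le4\delta+\frac1n<\frac1{2N}.$$
Thus $a$ is the integer nearest to $h/3$, so that $U_a\in\mathcal C$. Also, $3a+x_{e'}-x_e$ is the multiple of $1/N$ nearest to $h$, so that $h$ determines $x_{e'}-x_e$. If $e$ is not covered, then $e'\ne e$, and $h$ determines $e$.

This situation therefore arises for at most $R$ uncovered elements. At most $2R$ further elements $e$ have an endpoint of a cell of either partition in $E_e$. Since more than $3R$ elements are uncovered, some $e$ has both of the following properties:

- $E_e$ lies in one location cell and in one sample point cell $I_0$;
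- $f\le1$ on $E_e+h$ and on $E_e-h$, for every positive bandwidth $h$ of $\hat\theta$.

On $E_e$, the estimate $\hat f$ is a sum of at most $R$ terms
$$t_j(x)=\frac{\mu'(I_j\cap[x-h_j,x+h_j])}{2h_j},$$
one for each sample point cell $I_j$, with $t_j=0$ if $K_{h_j}=0$. By the second property and (5.5), each nonzero term satisfies
$$|t_j(x)-t_j(x')|\le\frac{|x-x'|+\beta}{h_j},\qquad x,x'\in E_e.$$
Let $E'=[x_e-3\delta,x_e+3\delta]$. A term with $j\ne0$ and $h_j<\delta$ vanishes on $E'$. Hence $\psi=\hat f-t_0$ satisfies
$$|\psi(x)-\psi(x')|\le\frac R\delta\big(|x-x'|+\beta\big),\qquad x,x'\in E'.\tag{5.7}$$

Assume first that $K_{h_0}=0$ or $h_0\ge\tau$. As $R/\delta\le1/\tau$, we have $|\hat f(x)-\hat f(x')|\le2(|x-x'|+\beta)/\tau$ on $E'$. Put $s=\gamma\tau/16$, which exceeds $\beta$. For $x_e-s<x<x_e$,
$$f(x+s)-f(x)=\gamma/2,\qquad|\hat f(x+s)-\hat f(x)|\le\gamma/4.$$
Integrating over these $x$ gives
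$$\int|\hat f-f|\ge\frac{\gamma s}4\ge\frac{n^{-0.342}}{64}.\tag{5.8}$$

Assume next that $K_{h_0}\ne0$ and $h_0<\tau$. Then $t_0=g_{h_0}$ on $E'$. Some integer multiple $h$ of $h_0$ lies in $[\tau,2\tau]$, and $g_h$ is an average of translates of $g_{h_0}$ by at most $2\tau$. We have $6\tau\le\delta$, and $f$ is constant on $(x_e,x_e+3\delta]$. Therefore (5.7) yields
$$D_e(h)\le\int_{x_e+\delta-2\tau}^{x_e+2\delta+2\tau}|g_{h_0}(x+4\tau)-g_{h_0}(x)|\,dx\le2\int|\hat f-f|+10R\tau.$$
By (5.6), the left side is at least $n^{-0.3315}/8$, whereas $R\tau\le n^{-0.339}$. So the lower bound $n^{-0.342}/64$ of (5.8) holds in this case too.

By (5.4) and Markov's inequality, an error of that size has probability $O(n^{-0.006})$. Hence $\mathcal C$ is a cover with probability $1-o(1)$. ∎
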